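# Online Control under Hidden Markov Traffic: Hard to Optimize, Polynomial against Finite-State Controllers

Claude

*Autonomous unpublished manuscript*

***Abstract* -- We study partially observable Markov decision processes in which a finite, fully observed system, such as a queue, is driven by hidden Markov traffic that the controller cannot influence. Both examples used by Chang, Givan, and Chong (2004) to test parallel rollout have this form. We take the system and the traffic model to be given as tables, with total reward scaled to [0,1], and prove two complementary results. First, for every fixed ε in (0,1), it is PSPACE-hard to tell whether some online policy attains the offline optimum of 1 or no online policy earns more than ε. Second, the guarantee of parallel rollout extends, up to an additive ε, from a short list of heuristics to all controllers with K memory states. A sampling algorithm, called *compressed rollout*, achieves this in time polynomial in K, 1/ε, the horizon, and the size of the tables. It needs no mixing or observability assumption, but its policy is not itself a K-state controller. Under the randomized exponential time hypothesis, the dependence on K cannot be reduced to $K^{o(1/\log\log K)}$. For buffer management, the number of arithmetic operations per step can be made independent of the horizon.**

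## I. Introduction

Many queueing control problems become partially observable Markov decision processes (POMDPs) only because the state of the traffic source is hidden. The queue is visible, and the actions affect neither the source nor what is learned about it. We call such problems *traffic-driven*. They look easier than general POMDPs, since the controller never has to experiment. Moreover, the best actions for a known traffic trace can be found by deterministic dynamic programming, which gives an *offline bound* on every policy.

The rollout method of Bertsekas and Castanon (1999) improves on one heuristic by simulation. Chang, Givan, and Chong (2004) extended it to *parallel rollout*, which does at least as well as every member of a set of heuristics, and applied it to two traffic-driven problems. Their work raises two questions. In some of their experiments a gap remains between the online policy and the offline bound, and they suspect that the bound is loose. Can one determine efficiently whether the policy or the bound is at fault? Also, their method spares the designer a choice among listed heuristics, but its cost grows with the list, and someone must still write the list. Can one efficiently match every simple controller, including those that nobody has thought of?

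We answer the first question negatively for the class of traffic-driven problems given as tables. It is PSPACE-hard to distinguish an exactly tight offline bound from an almost entirely loose one (Theorem 1). Hardness is known for general POMDPs (Papadimitriou and Tsitsiklis, 1987; Lusena *et al.*, 2001; see also Condon, 1991), but those constructions let the actions change the hidden state. That is impossible here.

We answer the second question positively for the same class, taking "simple" to mean having $K$ memory states. There are exponentially many such controllers, and they may be randomized and time-varying. Compressed rollout matches all of them to within an additive $\varepsilon$ in fully polynomial time (Theorem 2). An online version does so from every information state it reaches (Theorem 3). Thus a traffic-driven problem can be solved approximately in time polynomial in its size and in the memory size of a near-optimal controller. Our reduction shows, under a standard complexity hypothesis, that the dependence on memory size cannot be much smaller than polynomial.

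To our knowledge, no published method has this guarantee. Later relatives of parallel rollout also evaluate each heuristic separately (Barreto *et al.*, 2017; Hussing *et al.*, 2024). Kearns *et al.* (2000) evaluate a large policy class from few samples, but the class must still be searched. Optimizing a finite-state controller is NP-hard (Vlassis *et al.*, 2012; Bovy *et al.*, 2026), and it remains so in our setting. Other planning guarantees require a small cover of the reachable information states (Hsu *et al.*, 2007), or require informative observations and take quasipolynomial time (Golowich *et al.*, 2022).

The proofs borrow several tools. The reduction uses the interactive proofs of Lund *et al.* (1992), Shamir (1992), and Shen (1992). It also uses small-space verification from Goldwasser *et al.* (2008) and secret stream fingerprints from Cormode *et al.* (2011). Our task is to split the verifier into a source that never sees an action and a system that has no secrets, each with polynomially many states. The algorithm works backward in time, as in Bagnell *et al.* (2003), and corrects residuals as in Hébert-Johnson *et al.* (2018) and Gopalan *et al.* (2023). Its compression step is a classical adaptation of the agnostic learner for matrix product states of Bakshi *et al.* (2024). That step combines a tensor-train sweep (Oseledets, 2011) with an estimator in the style of Goldreich and Levin (1989).

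Section II defines the model. Section III proves the hardness result, and Section IV develops compressed rollout. Section V returns to the two queueing examples, and Section VI concludes. The appendices treat discounted reward and exact arithmetic.

## II. Traffic-Driven Decision Processes

The traffic is a hidden Markov model (HMM) with $n$ hidden states and a finite alphabet $Y$. The hidden state $s_0$ has distribution $b_0$, and the pair $(y_{t+1},s_{t+1})$ is drawn from $P_t(\cdot,\cdot\mid s_t)$. We write $h_t=(y_1,\dots,y_t)$ for the observed history. The *information state* $b_t$ is the conditional distribution of $s_t$ given $h_t$.

The controlled system, or *plant*, has a set $X$ of $N$ states and a finite action set $U$. At time $t=0,\dots,H-1$, the controller has seen $h_t$ and the plant states through $x_t$, and it chooses $u_t$. Then

$$x_{t+1}=f_t(x_t,u_t,y_{t+1}),$$

and the reward is $r_t(x_t,u_t,y_{t+1})$. We scale rewards so that $r_t\ge0$ and $\sum_t\max r_t\le1$. An inadmissible action can be treated as a copy of an admissible one.

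The input consists of $b_0$ and tables for $P_t$, $f_t$, and $r_t$. Its *size* is therefore polynomially related to $n$, $N$, $|Y|$, $|U|$, and $H$.

A policy may use the whole observed past and private random numbers. Let $V^\pi_{H-t}(b,x)$ be the expected reward of $\pi$ when started at time $t$ with $s_t\sim b$ and $x_t=x$. Let $V^*$ be the optimal value from $(b_0,x_0)$. The *offline optimum* of a trace $h_H$ is the largest reward of any action sequence on that trace.

A *$K$-state controller* has a memory $\mu_t\in\{1,\dots,K\}$ with a fixed initial value. It draws $u_t$ from a distribution depending on $(t,\mu_t,x_t)$. It then draws $\mu_{t+1}$ from a distribution depending on $(t,\mu_t,x_t,u_t,y_{t+1})$. We denote the set of all such controllers by $\Pi_K$.

Upper bounds on time count arithmetic operations, including square roots and random draws. Appendix B shows that Theorems 2 and 3 also hold in the bit model, to which the hardness results refer.

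## III. Hardness of Approaching the Offline Bound

### A. Checking a Formula with Random Traffic

We reduce from the truth of quantified Boolean formulas $\mathsf Q_1v_1\cdots\mathsf Q_mv_m\,\varphi$. We may assume that $\varphi$ is in conjunctive normal form, with at most three literals per clause and at most three occurrences of each variable. To arrange the latter, give each occurrence its own copy of the variable and join the copies by a cycle of implications. The first copy keeps the original quantifier, and the others are quantified existentially at the end. The size grows only linearly. By padding, we may also take $m$ to be large.

Fix a prime $p\in[m^3,2m^3]$ and work over $\mathbb F_p$. Write literals as $v_j$ or $1-v_j$, and let $\Gamma(v)$ be the product over clauses of $1-\prod(1-\text{literal})$. This polynomial equals $\varphi$ on Boolean inputs and has degree at most three in each variable.

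Let $R_i(v)$ be the multilinear extension of the truth value of $\mathsf Q_{i+1}v_{i+1}\cdots\mathsf Q_mv_m\,\varphi$. In particular, the constant $R_0$ is the truth value of the formula. Put $e(\alpha,\beta)=\alpha\beta+(1-\alpha)(1-\beta)$. Let $\alpha\circ_i\beta$ be $\alpha\beta$ if $\mathsf Q_i=\forall$, and $\alpha+\beta-\alpha\beta$ otherwise. Then

$$R_{i-1}(v)=\sum_{c\in\{0,1\}^{m-1}}\Big(\prod_{j\ne i}e(v_j,c_j)\Big)\big(R_i(c;0)\circ_iR_i(c;1)\big),\tag{1}$$

$$R_m(v)=\sum_{c\in\{0,1\}^m}\Big(\prod_je(v_j,c_j)\Big)\Gamma(c).\tag{2}$$

In (1), $c$ is indexed by $j\neq i$, and $(c;\beta)$ places $\beta$ in coordinate $i$. Each identity holds because its two sides are multilinear in $v$ and agree on Boolean inputs. The summands have degree at most four in each $c_j$.

A plant can run a *sum-check* on a claim $\kappa=\sum_{c\in I^k}\Theta(c)$, where $I$ is a subset of a finite field and $\Theta$ has degree at most $d$ in each variable. In step $j$, the action is a univariate polynomial $\rho$ of degree at most $d$. The plant rejects unless $\sum_{\alpha\in I}\rho(\alpha)=\kappa$. The next traffic symbol is a uniform field element $\xi_j$, called a *challenge*, and the plant replaces $\kappa$ by $\rho(\xi_j)$. The *honest* polynomial is

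$$\alpha\mapsto\sum_{c_{j+1},\dots,c_k\in I}\Theta(\xi_1,\dots,\xi_{j-1},\alpha,c_{j+1},\dots,c_k),$$

and the new claim is that $\kappa$ equals its value at $\xi_j$. After $k$ steps, the claim is $\kappa=\Theta(\xi)$.

Honest play keeps a true claim true. If the claim is false, any $\rho$ that passes the test differs from the honest polynomial. The new claim is then true with probability at most $d$ divided by the size of the field.

Our process has $m+1$ rounds. Initially $v^0=0$ and $\kappa=1$. Round $i$ begins with the claim $\kappa=R_{i-1}(v^{i-1})$.

- In round $i\le m$, a sum-check on (1) produces challenges $v^i_j$ for $j\ne i$. The controller then announces a value $\hat Z_i$ for
$$Z_i=\prod_{j\ne i}e(v^{i-1}_j,v^i_j),$$
together with a polynomial $\rho$ of degree at most one. The honest $\rho$ is $R_i$ as a function of coordinate $i$, with the other coordinates set to these challenges. The plant rejects unless $\kappa=\hat Z_i\cdot(\rho(0)\circ_i\rho(1))$. The traffic emits a further challenge $v^i_i$, and $\kappa$ becomes $\rho(v^i_i)$.
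- In round $m+1$, a sum-check on (2) produces $v^{m+1}$. The controller announces a value $\hat Z_{m+1}$ for
$$Z_{m+1}=\Gamma(v^{m+1})\prod_je(v^m_j,v^{m+1}_j),$$
and the plant rejects unless $\kappa=\hat Z_{m+1}$.

Neither the plant nor the HMM has room to store a vector of challenges. Each round therefore ends with an *audit* of the announcement, described next. Rejection is permanent, and malformed actions cause rejection. The only reward is 1 at the last step if the plant has not rejected.

### B. Auditing the Controller with a Hidden State

Each $Z_i$ is a product of $J=4m$ factors $\psi_1,\dots,\psi_J$, after padding with ones. Each factor is a known function of three challenges, which are emitted in round $i-1$ or $i$ before the announcement. We add dummy arguments where needed.

Fix a generator $\zeta$ of $\mathbb F_p^*$. Let $\tau_j\in\{0,\dots,p-2\}$ be the discrete logarithm of $\psi_j$ if $\psi_j\neq0$, and let $\tau_j=Jp$ otherwise. The integer $T=\sum_j\tau_j$ determines $Z_i$, which is zero if $T\ge Jp$ and is $\zeta^T$ otherwise. The controller makes its announcement as an integer $\hat T\in\{0,\dots,J^2p\}$, which the plant decodes by the same rule.

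Passing to an integer lets us test it in a much smaller field. Consider the $M=Jp^3$ indices $\iota=(j,\alpha_1,\alpha_2,\alpha_3)$. If the arguments of $\psi_j$ are the challenges $\xi_{j1},\xi_{j2},\xi_{j3}$, define

$$A_1(\iota)=\tau_j(\alpha_1,\alpha_2,\alpha_3)\mathbf 1\{\xi_{j1}=\alpha_1\},\quad A_2(\iota)=\mathbf 1\{\xi_{j2}=\alpha_2\},\quad A_3(\iota)=\mathbf 1\{\xi_{j3}=\alpha_3\}.$$

Then $T=\sum_\iota A_1(\iota)A_2(\iota)A_3(\iota)$, and each array entry depends on only one challenge.

With logarithms to base two, set

$$D=\lceil\sqrt{\log M}\rceil,\qquad k=\lceil\log M/\log D\rceil,\qquad\Lambda=\lceil\log^3M\rceil.$$

Embed the indices in $I^k$, where $I=\{0,\dots,D-1\}$, and fill the unused entries with zeros. The *secret* of the audit consists of a uniformly chosen prime $q\in(\Lambda,2\Lambda]$ and a uniform point $z\in\mathbb F_q^k$.

For $a=1,2,3$, let $\tilde A_a$ be the polynomial over $\mathbb F_q$, of degree less than $D$ in each variable, that agrees with $A_a$ on $I^k$. By Lagrange interpolation, $\tilde A_a(z)$ is a linear combination of the entries of $A_a$, with coefficients determined by the secret. The HMM can therefore compute these three values with three running sums, updated as it emits the challenges.

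The HMM draws an independent secret for audit $i$ just before round $i-1$, or at the start if $i=1$. After $\hat T$ has been announced, the audit proceeds as follows.

1. The traffic emits $q$.
2. The plant runs a sum-check over $\mathbb F_q$, with degree bound $3D$, on the claim $\hat T=\sum_{c\in I^k}\tilde A_1(c)\tilde A_2(c)\tilde A_3(c)$. The traffic supplies $z_1,\dots,z_k$ as the challenges.
3. The traffic emits $\tilde A_1(z)\tilde A_2(z)\tilde A_3(z)$. The plant rejects unless this equals the final claim of the audit.

The main claim $\kappa$ is kept in a separate register during the audit. Nothing emitted by the HMM depends on an action.

### C. Analysis of the Reduction

**Theorem 1:** *For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish traffic-driven problems, given as tables, with $V^*=1$ from those with $V^*\le\varepsilon$. This holds even when the offline optimum is 1 on every trace of positive probability.*

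**Proof:** We first bound the size of the construction. Since $\log(2\Lambda)=O(\log D)$, there are $(2\Lambda)^{O(k)}=M^{O(1)}$ secrets. The HMM holds at most two secrets at a time, with their running sums. The plant holds a rejection flag and a constant number of integers of polynomial magnitude. There are at most $p^5$ polynomials of the kind used outside audits. The number used in audits is $(2\Lambda)^{O(D)}=M^{o(1)}$. The horizon is $O(m(m+k))$. All tables can thus be written in polynomial time.

If the formula is true, honest play passes every test, so $V^*=1$.

Suppose the formula is false, and fix any policy. The symbols emitted before an audit are functions of the $\mathbb F_p$ challenges and the secrets of earlier audits. Hence, given everything the controller has seen when it announces $\hat T$, the current secret still has its original distribution.

If $\hat T\ne T$, then $0<|\hat T-T|\le M$, so this difference has at most $\log M$ prime factors. There are $\Omega(\Lambda/\log\Lambda)$ choices for $q$. Also, each $z_j$ is uniform given the symbols before it. A wrong $\hat T$ therefore survives its audit with conditional probability at most

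$$O\Big(\frac{\log M\log\Lambda}{\Lambda}\Big)+\frac{3Dk}{\Lambda}=o(1).\tag{3}$$

Applying this to the first wrong announcement shows that (3) bounds the probability of being rewarded after any wrong announcement.

Now consider being rewarded with all announcements correct. The initial main claim is false, and the final one must be true. At some step, therefore, a polynomial different from the honest one agrees with it at a fresh challenge in $\mathbb F_p$. There are $m(m+1)$ such challenges, so this has probability at most $4m(m+1)/p=o(1)$. Together the two bounds give $V^*\le\varepsilon$ for large $m$.

Finally, an offline controller knows the first challenge $\xi$. It chooses $\rho$ of degree at most two with $\rho(0)+\rho(1)=1$ and with the honest value at $\xi$. The claim is then true, and honest play from there earns 1. **Q.E.D.**

**Corollary 1:** *Fix $\varepsilon\in(0,1)$, and consider traffic-driven problems given as tables.*

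*(a) If a randomized polynomial-time online controller earns at least $\varepsilon$ whenever $V^*=1$, then PSPACE = BPP.*

*(b) If every problem with $V^*=1$ has a policy of value at least $\varepsilon$ computed by a polynomial-size circuit, then PSPACE = MA.*

*(c) Under the randomized exponential time hypothesis, no online controller that is given $K$ and always earns at least $\max_{\pi\in\Pi_K}V_H^\pi(b_0,x_0)-1/2$ runs in total time $K^{o(1/\log\log K)}$ times a polynomial in the problem size.*

**Proof:** For (a), apply Theorem 1 with $\varepsilon/2$ and estimate the value of the controller by simulation. For (b), the prover sends the circuit and the verifier simulates it.

For (c), apply the reduction with soundness $1/4$ to a 3-SAT instance. Then $m$ is linear in the number of clauses. The honest controller needs to remember only two challenge vectors and the symbols of the current audit, so $K=2^{O(m\log m)}$ suffices. Simulating the assumed controller would decide satisfiability in time $2^{o(m)}$. By the sparsification lemma (Impagliazzo *et al.*, 2001), this contradicts the hypothesis. **Q.E.D.**

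Part (b) applies to parallel rollout with polynomially many samples and polynomially many efficiently computable heuristics, even if the heuristics are tailored to the instance.

## IV. Compressed Rollout

Rolling out a policy that is itself computed by sampling multiplies the cost at each level of nesting. We avoid this by replacing sampled $Q$-values with an explicit formula. The formula need not approximate the $Q$-values. Its errors only need to be nearly uncorrelated with whatever a small controller can compute.

### A. Compression by Common Random Numbers

Generate the traffic by inverse-transform sampling from independent uniform numbers. At each time, the $n$ rows of the HMM table together divide $[0,1]$ into at most $n^2|Y|$ cells, and only the cell matters. We thus obtain independent finite-valued disturbances $w_0,w_1,\dots$ with known positive probabilities. Here $w_0$ determines $s_0$, and $(s_{j-1},w_j)$ determines $(y_j,s_j)$.

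Fix $t<H$ and write $w=w_{0:t}$. We say that a function $g(w)$ has *width $W$* if, for every $j=0,\dots,t$, it can be written as

$$g(w)=\sum_{i=1}^Wa_i(w_{0:j})\,c_i(w_{j+1:t}),\qquad a_i\ge0,\quad\sum_ia_i=1,\quad0\le c_i\le1.\tag{4}$$

In particular, $0\le g\le1$. Below, $\|\cdot\|$ is the $L^2$ norm of a function and $|\cdot|$ is the Euclidean norm of a vector.

**Lemma 1:** *Suppose that for any chosen $w$ we can draw independent samples in $[-1,1]$ with mean $F(w)$. Given $\eta,\delta'\in(0,1)$, a procedure Compress either "passes" or returns a function*

$$\phi(w)=\hat\nu^{\mathsf T}L_t(w_t)\cdots L_0(w_0),\tag{5}$$

*where each matrix has at most $1/\eta$ rows. Its time and number of samples are polynomial in the problem size, $1/\eta$, and $\log(1/\delta')$. With probability at least $1-\delta'$, the following hold.*

*(a) If it passes, then $|E[Fg]|\le6H\sqrt{\eta W}$ for every $W$ and every $g$ of width $W$.*

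*(b) Otherwise, $\|F-\phi\|^2\le\|F\|^2-3\eta$.*

**Proof:** We construct column vectors $\Phi_j(w_{0:j})$ of at most $1/\eta$ orthonormal functions, starting from $\Phi_{-1}=1$.

Given $\Phi_{j-1}$, multiply each entry by $\mathbf 1\{w_j=\omega\}/\sqrt{\Pr(w_j=\omega)}$, for each value $\omega$. The resulting vector $\Psi_j$ is orthonormal and has dimension $d\le n^2|Y|/\eta$. Write $w'=w_{0:j}$ and $w''=w_{j+1:t}$, and define

$$\beta(w'')=E_{w'}[\Psi_j(w')F(w',w'')],\qquad G=E[\beta\beta^{\mathsf T}].$$

Bessel's inequality gives $\operatorname{tr}G\le\|F\|^2\le1$.

To estimate $G$, draw two independent prefixes $w',\tilde w'$ and one *common* suffix $w''$. If $\hat F$ denotes a fresh sample, then

$$\hat F(w',w'')\,\hat F(\tilde w',w'')\,\Psi_j(w')\Psi_j(\tilde w')^{\mathsf T}$$

has mean $G$, and each of its entries has second moment at most one. Medians of means over $O(d^2\eta^{-2}\log(2dH/\delta'))$ draws estimate all entries to within $\eta/(2d)$, except with probability $\delta'/(2H)$. We symmetrize the estimate and apply Jacobi rotations until the off-diagonal part has norm at most $\eta/2$. This gives a symmetric matrix $G'$, with a known orthonormal eigenbasis, that is within $\eta$ of $G$ in operator norm.

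Keep the eigenvectors of $G'$ with eigenvalue above $2\eta$. Let $O$ have them as its rows, and set $\Phi_j=O\Psi_j$. This has the form $L_j(w_j)\Phi_{j-1}$. Each kept unit vector $v$ satisfies $v^{\mathsf T}Gv>\eta$, so at most $1/\eta$ are kept. (If more are kept, an estimate has failed, and we stop and pass.) Every $v$ in the span of the discarded eigenvectors satisfies

$$v^{\mathsf T}Gv\le3\eta|v|^2.\tag{6}$$

Let $\mathcal P_j$ be the orthogonal projection onto the functions $\Phi_j(w_{0:j})^{\mathsf T}c(w_{j+1:t})$, where $c$ is any vector-valued function. Thus $\mathcal P_{-1}$ is the identity, and $\mathcal P_j=0$ if $\Phi_j$ is empty. The range of $\mathcal P_{j-1}$ consists exactly of the functions $\Psi_j(w_{0:j})^{\mathsf T}c(w_{j+1:t})$. Hence, for a term of (4),

$$(\mathcal P_{j-1}-\mathcal P_j)(a_ic_i)=(v^{\mathsf T}\Psi_j)\,c_i,$$

where $v$ is the projection of $E[a_i\Psi_j]$ onto the discarded span. In particular, $|v|\le\|a_i\|$. By (6) and the Cauchy-Schwarz inequality,

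$$\big|E[F\,(v^{\mathsf T}\Psi_j)c_i]\big|=\big|E[c_i\,v^{\mathsf T}\beta]\big|\le\sqrt{3\eta}\,\|a_i\|.$$

We also have $\sum_i\|a_i\|\le(W\sum_iE[a_i^2])^{1/2}\le\sqrt W$. Summing over $i$, and then over $j=0,\dots,t$, gives

$$\big|E[(F-\mathcal P_tF)g]\big|=\big|E[F(g-\mathcal P_tg)]\big|\le H\sqrt{3\eta W}.\tag{7}$$

Finally, $\mathcal P_tF=\nu^{\mathsf T}\Phi_t$ with $\nu=E[F\Phi_t]$. Medians of means give an estimate with $|\hat\nu-\nu|\le\sqrt\eta$, except with probability $\delta'/2$.

If $|\hat\nu|<3\sqrt\eta$, we pass. Then $\|\mathcal P_tF\|\le4\sqrt\eta$, and (7) gives (a). Otherwise we return $\phi=\hat\nu^{\mathsf T}\Phi_t$. Then $|\nu|\ge2\sqrt\eta$, so

$$\|F-\phi\|^2=\|F\|^2-|\nu|^2+|\hat\nu-\nu|^2\le\|F\|^2-3\eta,$$

which is (b). **Q.E.D.**

A controller does not see $w$, so it uses $\bar\phi(h_t)=E[\phi(w)\mid h_t]$ instead. This is computable in polynomial time by a vector-valued version of the HMM forward recursion:

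$$\alpha_0(s)=\sum_{\omega\mapsto s}\Pr(w_0=\omega)L_0(\omega),\qquad\alpha_j(s')=\sum_{(s,\omega)\mapsto(y_j,s')}\Pr(w_j=\omega)L_j(\omega)\alpha_{j-1}(s).$$

We then have $\bar\phi(h_t)=\hat\nu^{\mathsf T}\sum_s\alpha_t(s)/\Pr(h_t)$.

### B. Constructing the Policy

We build decision rules $\sigma_t(h_t,x)$ backward from $t=H-1$. Let $Q_t(h,x,u)$ be the expected remaining reward when the history is $h$, we take action $u$ in state $x$, and we follow $\sigma_{t+1},\dots,\sigma_{H-1}$ afterward. One rollout gives an unbiased sample of it in $[0,1]$. The rollout begins with a fresh hidden state drawn from the information state of $h$.

For each $(t,x)$, we maintain scores $\theta(h,u)\in[0,1]$. A *selector* $\chi$ is either one of the $|U|$ constant maps $h\mapsto u$ or the greedy map $h\mapsto\arg\max_u\theta(h,u)$, with ties broken in a fixed order. Its *residual* is

$$F_\chi(w)=Q_t(h,x,\chi(h))-\theta(h,\chi(h)),\qquad h=h_t(w).$$

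Rollouts supply the samples of $F_\chi$ required by Lemma 1. Figure 1 gives the algorithm.

```
for t = H-1 down to 0 do
   for each x in X do
      θ = 0;                      /* an empty list of corrections */
      repeat
         for each selector χ do run Compress on F_χ; endfor
         if some run returned a function φ then
            choose one such pair (χ, φ);
            add E[φ | h] to θ(h, χ(h)) and clip the result to [0,1];
         endif
      until all runs pass, or more than |U|/η corrections were made;
      σ_t(h, x) = argmax_u θ(h, u);
   endfor
endfor
```

Figure 1: Pseudocode for compressed rollout.

The scores are stored as a list of corrections. To evaluate $\theta(h,\cdot)$, we start with the zero vector and replay the list. Each entry picks either a fixed coordinate or the currently largest one, adds $\bar\phi(h)$, and clips. The work is linear in the length of the list and involves no simulation. For this reason, costs do not multiply across stages.

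### C. Analysis of Compressed Rollout

**Theorem 2:** *Given a traffic-driven problem as tables, an integer $K\ge1$, and $\varepsilon,\delta\in(0,1)$, run compressed rollout with*

$$\eta=\frac{\varepsilon^2}{144H^4N^3|U|^2nK}.$$

*Constructing $\sigma$, and evaluating any of its decisions, takes time polynomial in the problem size, $K$, $1/\varepsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$,*

$$V^\sigma_H(b_0,x)\ge\max_{\pi\in\Pi_K}V^\pi_H(b_0,x)-\varepsilon\qquad\text{for all }x\in X.$$

**Proof:** There are at most $HN(|U|+1)(|U|/\eta+2)$ calls to Compress. We take $\delta'$ to be $\delta$ divided by this number. The time bound follows from Lemma 1 and the representation above. With probability at least $1-\delta$, every call meets its guarantee, and we assume this from now on.

Fix $(t,x)$, and consider the potential

$$E\sum_u\big(Q_t(h_t,x,u)-\theta(h_t,u)\big)^2,$$

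which starts at no more than $|U|$. A correction changes only coordinate $\chi(h)$. Since $Q_t\in[0,1]$, the error in that coordinate after clipping is at most $|F_\chi-\bar\phi|$ in absolute value. The residual depends on $w$ only through $h_t$, so Jensen's inequality and Lemma 1(b) give

$$\|F_\chi-\bar\phi\|^2\le\|F_\chi-\phi\|^2\le\|F_\chi\|^2-3\eta.$$

Each correction thus lowers the potential by at least $3\eta$. There are at most $|U|/(3\eta)$ corrections, and the loop ends with all runs passing.

At that point the greedy selector is $\sigma_t(\cdot,x)$. Write $F_\sigma$ for its residual, and $F_u$ for the residual of the constant selector $u$. The greedy action has the largest score, so

$$Q_t(h,x,u)-Q_t(h,x,\sigma_t(h,x))\le F_u-F_\sigma.$$

For every $g$ of width $W$, Lemma 1(a) and $g\ge0$ now give

$$E\Big[g(w)\big(Q_t(h_t,x,u)-Q_t(h_t,x,\sigma_t(h_t,x))\big)\Big]\le12H\sqrt{\eta W}.\tag{8}$$

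Fix $\pi\in\Pi_K$ and $x_0$, and let $g_{t,x,u}(w)=\Pr^\pi(x_t=x,u_t=u\mid w_{0:t})$. This function has width $nKN$. To obtain (4), let $i$ range over the values of $(s_j,\mu_j,x_j)$. Take $a_i$ to be the probability of that value given $w_{0:j}$. Take $c_i$ to be the probability of reaching $(x,u)$ from it under the disturbances $w_{j+1:t}$.

It remains to apply the performance-difference identity (see Kakade and Langford, 2002). Put $J_t(h,x)=Q_t(h,x,\sigma_t(h,x))$ and $J_H=0$. Given $h_t$, the pair $(x_t,u_t)$ depends only on the private random numbers of $\pi$, so it is independent of the future traffic. Therefore

$$E^\pi\big[r_t+J_{t+1}(h_{t+1},x_{t+1})\mid h_t,x_t,u_t\big]=Q_t(h_t,x_t,u_t).$$

Telescoping and using (8), we obtain

$$\begin{aligned}V^\pi_H(b_0,x_0)-V^\sigma_H(b_0,x_0)&=\sum_{t,x,u}E\Big[g_{t,x,u}(w)\big(Q_t(h_t,x,u)-J_t(h_t,x)\big)\Big]\\&\le HN|U|\cdot12H\sqrt{\eta nKN}=\varepsilon.\end{aligned}$$

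**Q.E.D.**

In particular, if some $K$-state controller is $\varepsilon$-optimal, then $\sigma$ is $2\varepsilon$-optimal among all policies, with probability at least $1-\delta$.

The guarantee of Chang *et al.* (2004) holds from every state, and the best heuristic may differ from state to state. We recover this form by combining Theorem 2 with their idea of policy switching. We also admit a list $\Pi$ of heuristics that use the exact information state.

**Theorem 3:** *In the setting of Theorem 2, let $\Pi$ be a finite list of polynomial-time rules mapping $(t,b,x)$ to actions. There is a randomized online controller whose time per step is polynomial in the problem size, $K$, $|\Pi|$, and $1/\varepsilon$, with the following property. After every history of positive probability, its expected remaining reward is at least*

$$\max_{\pi\in\Pi\cup\Pi_K}V^\pi_{H-t}(b_t,x_t)-\varepsilon.$$

**Proof:** Put $\epsilon_1=\varepsilon/(14H)$. At time $t$, apply Theorem 2 to the remaining horizon, starting from $b_t$, with accuracy $\varepsilon/2$ and failure probability $\epsilon_1$. The *candidates* are the resulting policy, the members of $\Pi$, and, if $t>0$, the continuation of the policy selected at time $t-1$. Estimate all their values by rollouts to within $\epsilon_1$, with total failure probability $\epsilon_1$. Select the candidate with the largest estimate and follow it for one step.

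Let $v_t$ be the true value of the selected candidate, with $v_H=0$. Selection loses at most $3\epsilon_1$ in expectation relative to the best candidate. Condition on everything preceding the computation at time $t$. Then

$$E[v_t]\ge\max_{\pi\in\Pi\cup\Pi_K}V^\pi_{H-t}(b_t,x_t)-\varepsilon/2-4\epsilon_1.$$

The previous selection is always a candidate, so $E[r_j+v_{j+1}]\ge E[v_j]-3\epsilon_1$ for $t\le j<H$. Summing these inequalities bounds the total loss by $\varepsilon/2+(4+3H)\epsilon_1\le\varepsilon$. **Q.E.D.**

### D. Two Restrictions That Cannot Be Dropped

First, the output cannot be required to lie in $\Pi_K$, unless NP ⊆ BPP. Given a graph, let the traffic choose a uniform edge and a uniform endpoint of it. It shows the vertex, then the edge, and finally whether the vertex was the first or the second endpoint. The plant has one state, and the reward is for predicting the last symbol. A deterministic two-state controller assigns one of two colors to each vertex. Its best value for a given coloring is $1/2$ plus half the fraction of edges cut. The value is multilinear in the distributions used by a randomized controller, so such a controller can be made deterministic efficiently and without loss. Finding a best two-state controller to inverse-polynomial accuracy therefore solves maximum cut.

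Second, the plant cannot be allowed to read the hidden state, under the same assumption. Following Papadimitriou and Tsitsiklis (1987), let the hidden state be a random clause of a formula, and let the actions assign the variables in order. The plant raises a flag when the clause is satisfied, and a raised flag earns 1 at the end. Until then the controller learns nothing else. The optimum is thus the largest satisfiable fraction of clauses, and a one-state controller attains it. Matching even $\Pi_1$ is then NP-hard.

## V. Example Problems

### A. The Buffer Management Problem

In the early-dropping problem of Chang *et al.* (2004), a buffer of size $B$ feeds a server that sends one packet per step. With $l_t$ packets present, the controller keeps $k_t\in\{1,\dots,\min(l_t,B)\}$ of them, or $k_t=0$ if $l_t=0$. Then

$$l_{t+1}=\max(k_t-1,0)+a(y_{t+1}),$$

where $a(y)\le a_{\max}$ is the number of arrivals. The queue starts empty, so the plant needs $N=B+a_{\max}$ states. The reward is $\mathbf 1\{k_t>0\}-\lambda k_t$, which trades throughput against queue length. The finite-state controllers include all threshold rules and, for suitable $K$, finite-precision versions of Random Early Detection (Floyd and Jacobson, 1993) with any parameter setting.

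**Theorem 4:** *Consider this problem with a given time-homogeneous HMM and $\lambda\in[0,1]$. For every $K$, every $\varepsilon\in(0,1)$, and every horizon, there is an online controller whose expected reward per step is at least that of every $K$-state controller, minus $\varepsilon$. Its number of arithmetic operations per step is polynomial in $n$, $|Y|$, $B$, $a_{\max}$, $K$, and $1/\varepsilon$, independently of the horizon.*

**Proof:** We first show that any controller can be imitated from a different queue length, with total loss at most $B$. Simulate its queue $l'_t$ and its decisions $k'_t$, and keep $k_t=\min(l_t,\max(k'_t,1))$ packets.

The first step loses at most 1. After it, $\Delta=l'_t-l_t$ lies in $[0,B-1]$. From then on, $k_t\le k'_t$, and $\Delta$ is nonnegative and nonincreasing. A service is missed only when $l_t=0<k'_t$, and then the next value of $\Delta$ is $k'_t-1\le\Delta-1$. At most $B-1$ further services are missed, which proves the claim.

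The imitator stores the simulated memory, queue length, and decision. It therefore has at most $K'=KN(B+1)$ states.

Now divide time into blocks of length $\lceil3B/\varepsilon\rceil$, the last possibly shorter. Maintain the information state throughout. At the start of each block, shift and scale its rewards and apply Theorem 2 with $K'$ states. Set both the accuracy and the failure probability to $\varepsilon/(3(B+1))$.

Fix a $K$-state controller for comparison. Condition on the past traffic and on the internal variables of both controllers at the start of the block. The hidden state still has the maintained distribution. Since one-step rewards lie in $[-B,1]$, our expected loss relative to the imitator is at most $2\varepsilon/3$ per step. The imitator loses nothing in the first block and at most $B$ in each later block. This adds at most $\varepsilon/3$ per step. **Q.E.D.**

### B. The Multiclass Scheduling Problem

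The deadline scheduling problem of Chang *et al.* (2004) is also traffic-driven, so Theorems 2 and 3 apply to it. However, its number of plant states is exponential in the number of classes times the deadline. Its number of joint hidden states is also exponential in the number of classes. Our bounds are polynomial in these state counts, and they do not remove this growth.

## VI. Conclusion

For traffic-driven problems given as tables, removing all influence of the actions on the traffic does not make approximate optimization tractable. It does make it possible to match every $K$-state controller, up to an additive error, in polynomial time. Thus the guarantee of parallel rollout can be obtained for an exponentially large set of heuristics without listing them.

The results concern complexity, and we report no experiments. Up to logarithmic factors, our bound on the number of rollouts grows as $K^5\varepsilon^{-10}$, so a practical version would need much sharper estimates. Theorem 1 concerns the class as a whole and does not assert hardness for either example in Section V. It remains open whether the structure of the scheduling example permits a running time polynomial in the number of classes and the deadline.

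## References

Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. 2003. Policy search by dynamic programming. *Advances in Neural Information Processing Systems 16*.

Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., and Tang, E. 2024. Learning the closest product state. arXiv:2411.04283.

Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H., and Silver, D. 2017. Successor features for transfer in reinforcement learning. *Advances in Neural Information Processing Systems 30*.

Bertsekas, D. P., and Castanon, D. A. 1999. Rollout algorithms for stochastic scheduling problems. *J. of Heuristics*, Vol. 5: 89–108.

Bovy, E. M., Probine, C., Suilen, M., Topcu, U., and Jansen, N. 2026. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.

Chang, H. S., Givan, R., and Chong, E. K. P. 2004. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, Vol. 14: 309–341.

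Condon, A. 1991. Space-bounded probabilistic game automata. *J. ACM*, Vol. 38: 472–494.

Cormode, G., Thaler, J., and Yi, K. 2011. Verifying computations with streaming interactive proofs. *Proc. VLDB Endowment*, Vol. 5: 25–36.

Floyd, S., and Jacobson, V. 1993. Random early detection gateways for congestion avoidance. *IEEE/ACM Trans. Net.*, Vol. 1: 397–413.

Goldreich, O., and Levin, L. A. 1989. A hard-core predicate for all one-way functions. *Proc. 21st ACM STOC*.

Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. 2008. Delegating computation: interactive proofs for muggles. *Proc. 40th ACM STOC*.

Golowich, N., Moitra, A., and Rohatgi, D. 2022. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Gopalan, P., Hu, L., Kim, M. P., Reingold, O., and Wieder, U. 2023. Loss minimization through the lens of outcome indistinguishability. *Proc. 14th ITCS*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. 2018. Multicalibration: calibration for the (computationally-identifiable) masses. *Proc. 35th ICML*.

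Hsu, D., Lee, W. S., and Rong, N. 2007. What makes some POMDP problems easy to approximate? *Advances in Neural Information Processing Systems 20*.

Hussing, M., Kearns, M., Roth, A., Sengupta, S., and Sorrell, J. 2024. Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739.

Impagliazzo, R., Paturi, R., and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, Vol. 63: 512–530.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *Proc. 19th ICML*.

Kearns, M., Mansour, Y., and Ng, A. Y. 2000. Approximate planning in large POMDPs via reusable trajectories. *Advances in Neural Information Processing Systems 12*.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. 1992. Algebraic methods for interactive proof systems. *J. ACM*, Vol. 39: 859–868.

Lusena, C., Goldsmith, J., and Mundhenk, M. 2001. Nonapproximability results for partially observable Markov decision processes. *J. Artif. Intell. Res.*, Vol. 14: 83–103.

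Oseledets, I. V. 2011. Tensor-train decomposition. *SIAM J. Sci. Comput.*, Vol. 33: 2295–2317.

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Math. Oper. Res.*, Vol. 12: 441–450.

Shamir, A. 1992. IP = PSPACE. *J. ACM*, Vol. 39: 869–877.

Shen, A. 1992. IP = PSPACE: simplified proof. *J. ACM*, Vol. 39: 878–880.

Vlassis, N., Littman, M. L., and Barber, D. 2012. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Comput. Theory*, Vol. 4, no. 4.

## APPENDIX A: Compressed Rollout for Infinite Horizon Discounted Reward

Suppose that the tables do not depend on time and that $r\in[0,1]$. For $\gamma\in(0,1)$, define $V^\pi=(1-\gamma)E\sum_{t\ge0}\gamma^tr_t$.

**Theorem 5:** *For this criterion, Theorem 3 holds with $1/(1-\gamma)$ replacing the horizon in the bound on arithmetic operations per step.*

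**Proof:** Put $\epsilon_1=\varepsilon(1-\gamma)/24$, and choose the least $H$ with $\gamma^H\le\epsilon_1$. Use the controller of Theorem 3. Each new candidate is now planned for $H$ steps with rewards $(1-\gamma)\gamma^jr$, and takes a fixed action after that.

Rollouts of length $H$ estimate the values of the candidates to within $2\epsilon_1$, except with probability $\epsilon_1$. Selection therefore loses at most $5\epsilon_1$ in expectation. Planning failure and truncation each cost at most $\epsilon_1$. Hence $E[v_t]$ is at least the benchmark minus $\varepsilon/2+7\epsilon_1$. For $j\ge t$, we also have

$$E[(1-\gamma)r_j+\gamma v_{j+1}]\ge E[v_j]-5\epsilon_1.$$

Multiplying by $\gamma^{j-t}$ and summing bounds the total loss by $\varepsilon/2+12\epsilon_1/(1-\gamma)=\varepsilon$. **Q.E.D.**

## APPENDIX B: Exact Arithmetic

For rational input, the algorithms of Theorems 2 and 3 can be run with rationals of polynomial length. Three steps need attention.

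The first is the square root in the definition of $\Psi_j$. A cell of probability $a/b=ab/b^2$ can be split into cells whose probabilities are squares of rationals, by repeatedly subtracting the largest square from the integer $ab$. A subtraction from an integer $I$ leaves at most $2\sqrt I$. The number of new cells is therefore at most linear in the bit length of $ab$.

The second is the Jacobi iteration. Clip the estimated entries of $G$ to $[-1,1]$, which cannot increase their errors. It suffices for each rotation to halve the largest off-diagonal entry, because this multiplies the sum of squared off-diagonal entries by at most $1-1/d^2$. Until the iteration stops, that entry is at least $\eta/(2d)$ in magnitude. An exactly orthogonal rotation with rational entries of $O(\log(2d/\eta))$ bits is therefore accurate enough. Polynomially many rotations suffice, so each $L_j(\omega)$ has polynomial length, regardless of the lengths of the sampled numbers.

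The third is the vector $\hat\nu$. We estimate it to half the stated tolerance and then round it within the other half.

With these choices, the stored corrections have polynomial length at every stage. All other quantities are computed from them by polynomially many additions and comparisons, products of at most $H+1$ matrices, and divisions by history probabilities. Exact sampling from the resulting rational distributions takes expected polynomial time. Theorems 2 and 3 therefore hold with expected polynomial time in the bit model.
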